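# The number of projections needed by proximal-projection bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal-projection bundle methods minimize a convex $M$-Lipschitz function $f$ over a convex set $C$ by alternating unconstrained work on a model of $f$ with projections onto $C$. They evaluate $f$ only on $C$, with errors of at most $\epsilon_f$. We ask what this splitting costs when the model has to be enlarged at most $N$ times. Let $\rho=MR/\epsilon$, where $R$ bounds the distance to a solution and $\epsilon\ge2\epsilon_f$ is the required accuracy. For deterministic methods that know $C$ only through projections, in high dimension, we find the optimal worst-case number of projections up to absolute constants. For $\rho\ge6$ it is $\min\{\sqrt N\rho,\rho^2\}$ if $f$ is a maximum of $N$ convex pieces and the oracle returns whole pieces. For $N\ge3$ and $\rho\ge(2N)^{10}$ it is $N\ln\rho+N^2\epsilon_f/\epsilon$ for affine pieces, and $N^2\ln\rho+N^3\epsilon_f/\epsilon$ for maximum eigenvalue functions of order $N$ with spectral models. Two new methods attain these bounds. Both recover primal solutions in Lagrangian relaxation of affine constraints.

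**Key words.** nondifferentiable optimization, bundle methods, inexact oracles, projection complexity, lower bounds, semidefinite programming

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

The subject of this paper is the problem

$$f_*:=\min\{f(u):u\in C\}.\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz, $C$ is a closed convex set containing the starting point $0$, and some solution has norm at most $R$. The objective is known through an *oracle* that works on $C$ only. Called at $u\in C$, it returns a convex *piece* $F:\mathbb R^n\to\mathbb R$ with

$$F\le f\quad\text{and}\quad F(u)\ge f(u)-\epsilon_f.\tag{1.2}$$

A bundle method collects the answers in a convex *model* $\check f\le f$. If $F(u)\le\check f(u)$, the call is *idle* and the model is kept. Otherwise the model is *enlarged* to a convex function between $\max\{\check f,F\}$ and $f$. The first call counts as an enlargement. In either case, the value $f_u$ of the model at $u$ just after the call lies in $[f(u)-\epsilon_f,f(u)]$.

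At most $N$ enlargements can occur in each of the following classes.

* **(G)** $f$ is the maximum of at most $N$ convex functions. The oracle returns one of them in full, and the model is the maximum of those collected.
* **(P)** The same, with affine functions.
* **(S)** $f=\lambda_{\max}(S(\cdot))$ for an affine map $S$ into the symmetric matrices of order at most $N$. The oracle returns a unit vector $r$, and $F=r^TS(\cdot)r$. The method knows $S$ only through its compression to the span of the returned vectors. The model is $\lambda_{\max}(Q^TS(\cdot)Q)$, where $Q$ is an orthonormal basis of the span of the collected vectors, as in spectral bundle methods [HeR00, HeK02].

Let $\epsilon\ge2\epsilon_f$ be the required accuracy, and put $\rho:=MR/\epsilon$. Suppose each trial point solves the usual bundle subproblem

$$\min\{\check f(u)+|u|^2/2t:u\in C\}\tag{1.3}$$

with $t=2R^2/\epsilon$. Then the first idle call occurs at an $\epsilon$-optimal point. So $N+1$ calls suffice, however large $\rho$ is, and whether or not the oracle makes errors.

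Since (1.3) can be expensive, Kiwiel [Kiw99, Kiw06] splits it into an unconstrained proximal step on the model and a projection onto $C$. In [Kiw06] he allows evaluation errors, nonpolyhedral models, and repetition of the two steps before the oracle is called, and he proves convergence without a rate. This suggests a question: *how many projections does a split method need on problems that the unsplit method finishes in $N+1$ calls?*

Efficiency estimates for bundle methods [Kiw00, DiG23], including recent ones that explain the benefit of rich models [LiZ26], take the solution of (1.3) for granted. The projected subgradient method uses $O(\rho^2)$ projections. Thekumparampil et al. [TJNO20] reduce this to $O(\rho)$, but they evaluate $f$ outside $C$. With evaluations confined to $C$, the best other bounds known to us for the three classes come from solving the $N$ subproblems separately. This takes $O(N\rho)$ projections by accelerated methods [Nes05, ChP15]. It takes $O(ND\ln\rho)$ projections by dual cutting planes [TKE88, NOR10] if the slopes of the model span a space of dimension $D$. Closest in spirit is the method of Halbey, Welzel, and Pokutta [HWP26], which reuses old points of $C$ across subproblems. It needs no assumption on pieces, and it makes $O(n^2\ln(2n)\ln(n\rho))$ linear minimizations over a set of diameter $R$.

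We answer the question for deterministic methods that know $C$ only through projections. Let $\Pi_G,\Pi_P,\Pi_S$ be their least worst-case numbers of projections on the three classes, over all dimensions $n$, with oracle calls free of charge. We prove that

$$\Pi_G\asymp\min\{\sqrt N\rho,\ \rho^2\}\qquad\text{if }\rho\ge6,\tag{1.4}$$

and that, if $N\ge3$ and $\rho\ge(2N)^{10}$,

$$\Pi_P\asymp N\ln\rho+N^2\frac{\epsilon_f}{\epsilon},\qquad\Pi_S\asymp N^2\ln\rho+N^3\frac{\epsilon_f}{\epsilon}.\tag{1.5}$$

The upper bounds are attained with $N+O(\ln\rho)$ oracle calls in (1.4) and with $2N+1$ calls in (1.5).

Thus solving the subproblems separately wastes a factor $\sqrt N$ for general pieces, and a factor $N$ for exact polyhedral or spectral oracles. By (1.5), evaluation errors have a price that appears only after splitting. With errors comparable to $\epsilon$, each enlargement can cost on the order of $D$ new projections.

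Our first method applies the accelerated scheme of [Nes05, Tse08] to the dual of (1.3); compare [ChP15]. Its new property is that the *squares* of the lengths of all inner loops sum to $O(\rho^2)$. Our second method uses the inscribed ellipsoids of [TKE88] and forms trial points from multipliers, in the spirit of [NOR10]. Its new property is that one idle call secures the progress made so far against all unseen pieces, up to a loss governed by $\epsilon_f$. The lower bounds use resisting oracles [NeY83], a chain shared between two oracles as in [WoS16], and a lifting that turns lower bounds for linear optimization over a set into lower bounds for projection. For the opposite reduction, see [Woo25].

Section 2 contains the common stopping test, and sections 3 and 4 treat the two methods. The lower bounds and the proof of (1.4)–(1.5) are in section 5. Section 6 concerns primal recovery.

We write $|\cdot|$ for the Euclidean norm, $P_C$ for the projection onto $C$, and $\asymp$ for equality up to absolute positive factors. Auxiliary problems that involve neither $C$ nor the oracle are assumed to be solved exactly, and their cost is not counted.

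## 2. An optimality estimate

Fix a stepsize $t>0$ and a tolerance $\delta\in(0,tM^2]$, and let

$$\pi(u):=|u|^2/2t,\qquad\chi:=tM^2/\delta.$$

Let $\mathcal A$ be the set of affine minorants of the current model. It is closed and convex, and it grows with the model. For an affine function $\ell$, one projection yields both

$$u(\ell):=\arg\min_C(\ell+\pi)=P_C(-t\nabla\ell)\quad\text{and}\quad q(\ell):=\min_C(\ell+\pi).\tag{2.1}$$

This is the projection step of [Kiw06, Alg. 2.1] with prox center $0$.

Our methods maintain an *aggregate linearization* $\bar f\in\mathcal A$ and a number $\gamma\le q(\bar f)$. They begin by calling the oracle at $0$ and choosing

$$\bar f\in\mathcal A\ \text{ with }\ \bar f(0)=f_0,\qquad\gamma:=f_0-t|\nabla\bar f|^2/2.\tag{2.2}$$

They stop with a point $\hat u\in C$ at which the oracle has been called and

$$f_{\hat u}+\pi(\hat u)\le\gamma+\delta.\tag{2.3}$$

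**Lemma 2.1.** (i) *If $\ell\le f$ is affine, then $|\nabla\ell|\le M$ and $|u(\ell)|\le tM$.*

(ii) *If $\ell,m$ are affine and $u=u(m)$, then $q(\ell)\ge\ell(u)+\pi(u)-\frac t2|\nabla\ell-\nabla m|^2$.*

(iii) *Inequality (2.3) implies $f(\hat u)\le f_*+\epsilon_f+\delta+R^2/2t$.*

*Proof.* (i) A steeper affine function would exceed $f$ far along its gradient. Moreover, $P_C$ is nonexpansive and fixes $0$.

(ii) For $w\in C$, strong convexity gives $(m+\pi)(w)\ge(m+\pi)(u)+|w-u|^2/2t$. Add the identity $(\ell-m)(w)=(\ell-m)(u)+\langle\nabla\ell-\nabla m,w-u\rangle$, and minimize the right side over $w\in\mathbb R^n$.

(iii) We have $\gamma\le q(\bar f)\le f_*+R^2/2t$ and $f(\hat u)\le f_{\hat u}+\epsilon_f$. □

In particular, if $\epsilon_f\le\epsilon/2$, then $\hat u$ is $\epsilon$-optimal for the choice

$$t:=2R^2/\epsilon,\qquad\delta:=\epsilon/4,\qquad\chi=8\rho^2.\tag{2.4}$$

## 3. Accelerated looping between subproblems

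The first method alternates projections with unconstrained proximal steps, and calls the oracle only when the model predicts a substantial decrease. The point of the analysis is that a long loop must raise the lower bound $\gamma$ by an amount quadratic in its length. We use the weights

$$A_i:=\frac{i(i+1)}4,\qquad\tau_i:=\frac2{i+1},\qquad\text{for which}\quad A_{i-1}=(1-\tau_i)A_i,\quad A_i\tau_i^2\le1.\tag{3.1}$$

**Algorithm 3.1.**

*Step 0 (initialization).* Call the oracle at $0$, choose $\bar f,\gamma$ by (2.2), and set $\hat u:=0$.

*Step 1 (stopping test).* Set $U:=f_{\hat u}+\pi(\hat u)$ and $\Delta:=U-\gamma$. If $\Delta\le\delta$, stop.

*Step 2 (restart).* Set $\ell_0:=\lambda_0:=\bar f$, $p_0:=\nabla\bar f$, $\gamma_0:=\gamma$, $(\bar u_0,\bar\pi_0):=(0,0)$, and $i:=1$.

*Step 3 (projection).* Set $m_i:=(1-\tau_i)\ell_{i-1}+\tau_i\lambda_{i-1}$, $u_i:=u(m_i)$, and

$$(\bar u_i,\bar\pi_i):=(1-\tau_i)(\bar u_{i-1},\bar\pi_{i-1})+\tau_i(u_i,\pi(u_i)).$$

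*Step 4 (proximal step).* Set

$$\check u_i:=\arg\min\Big\{\check f(\cdot)-\langle p_0,\cdot\rangle+\frac{A_i}{2t}|\cdot-\bar u_i|^2\Big\},\qquad p_i:=p_0+\frac{A_i}t(\bar u_i-\check u_i),$$

$$\lambda_i:=\check f(\check u_i)+\langle p_i,\cdot-\check u_i\rangle,\qquad\ell_i:=(1-\tau_i)\ell_{i-1}+\tau_i\lambda_i,$$

$$\gamma_i:=\lambda_i(\bar u_i)+\bar\pi_i-\frac t{2A_i}|p_i-p_0|^2.$$

*Step 5 (lower bound test).* If $\gamma_i\ge U-3\Delta/4$, set $(\bar f,\gamma):=(\ell_i,\gamma_i)$ and go to Step 1.

*Step 6 (model test).* If $\check f(\bar u_i)+\pi(\bar u_i)>U-\Delta/2$, set $(\bar f,\gamma):=(\ell_i,\gamma_i)$, replace $i$ by $i+1$, and go to Step 3.

*Step 7 (descent test).* Call the oracle at $\bar u_i$. If $f_{\bar u_i}+\pi(\bar u_i)\le U-\Delta/4$, set $\hat u:=\bar u_i$ and go to Step 1. Otherwise go to Step 2 (*null step*).

A *phase* lasts from one execution of Step 1 to the next. A *run* starts at Step 2 and lasts until Step 1 or Step 2 is reached again; its *length* is the number of its projections. The method uses neither $M$, $N$, nor $\epsilon_f$. The first lemma shows in particular that $\gamma\le q(\bar f)$ is preserved.

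**Lemma 3.2.** *After Step 4 we have $\ell_i\in\mathcal A$ and $\gamma_i\le q(\ell_i)$. Moreover, for every $\sigma\in[0,1]$,*

$$\gamma_i\ge(1-\sigma)\gamma_0+\sigma\big[\check f(\bar u_i)+\pi(\bar u_i)\big]-2\sigma^2tM^2/A_i.\tag{3.2}$$

*Proof.* By induction over the runs, we may assume that $\ell_0\in\mathcal A$ and $\gamma_0\le q(\ell_0)$. The optimality condition of Step 4 reads $p_i\in\partial\check f(\check u_i)$, so $\lambda_i$ and $\ell_i$ belong to $\mathcal A$. For $\lambda\in\mathcal A$ with gradient $p$, let

$$\Psi_i(\lambda):=A_i[\lambda(\bar u_i)+\bar\pi_i]-\tfrac t2|p-p_0|^2.$$

Then $\Psi_i(\lambda_i)=A_i\gamma_i$. Since $\lambda(\check u_i)\le\lambda_i(\check u_i)$, we have $A_i(\lambda-\lambda_i)(\bar u_i)\le t\langle p-p_i,p_i-p_0\rangle$. Expanding $|p-p_0|^2$ about $p_i$ gives

$$\Psi_i(\lambda)\le A_i\gamma_i-\tfrac t2|p-p_i|^2.\tag{3.3}$$

This also holds for $i=0$, where $A_0=0$.

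Suppose $\gamma_{i-1}\le q(\ell_{i-1})$, so that $\gamma_{i-1}\le\ell_{i-1}(u_i)+\pi(u_i)$. Then (3.3) for $i-1$ yields

$$A_i\gamma_i=\Psi_{i-1}(\lambda_i)+A_i\tau_i[\lambda_i(u_i)+\pi(u_i)]\le A_i[\ell_i(u_i)+\pi(u_i)]-\tfrac t2|p_i-p_{i-1}|^2.$$

Since $\nabla\ell_i-\nabla m_i=\tau_i(p_i-p_{i-1})$, the right side is at most $A_iq(\ell_i)$ by (3.1) and Lemma 2.1(ii).

For (3.2), take $\ell'\in\mathcal A$ with $\ell'(\bar u_i)=\check f(\bar u_i)$, and apply (3.3) to $\lambda=(1-\sigma)\ell_0+\sigma\ell'$. Here $|p-p_0|\le2\sigma M$, $\ell_0(\bar u_i)+\bar\pi_i\ge q(\ell_0)\ge\gamma_0$, and $\bar\pi_i\ge\pi(\bar u_i)$. □

**Lemma 3.3.** *Every phase is finite, and the lengths $k$ of its runs satisfy $\sum k^2\le321\,tM^2/\Delta$. The next value of $\Delta$ is at most $3\Delta/4$.*

*Proof.* Each run starts with $\gamma_0<U-3\Delta/4$. Suppose Step 6 passes from $i$ to $i+1$, and let $\sigma:=A_i\Delta/(16tM^2)$. If $\sigma\ge1$, then (3.2) with $1$ in place of $\sigma$ gives $\gamma_i>U-\Delta/2-\Delta/8$, and Step 5 would have ended the phase. Hence $\sigma<1$, so every run is finite, and (3.2) gives

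$$\gamma_i-\gamma_0\ge\frac{\sigma\Delta}4-\frac{\sigma\Delta}8=\frac{A_i\Delta^2}{128\,tM^2}.\tag{3.4}$$

Thus $\gamma\ge U-\Delta$ throughout the phase, and either exit to Step 1 reduces the gap to at most $3\Delta/4$. In view of (2.2), we always have $\Delta\le tM^2/2$.

Apply (3.4) with $i=k-1$ to each run; it is trivial for $k=1$. We have $\gamma_{k-1}<U-3\Delta/4$, and the next run of the phase, if any, starts from $\gamma_{k-1}$. The increments therefore sum to at most $\Delta/4$, which gives

$$\sum k(k-1)\le128\,tM^2/\Delta.$$

So there are at most $64tM^2/\Delta$ runs with $k\ge2$, and their squared lengths sum to at most $256tM^2/\Delta$.

If a run of length $1$ ends with a null step, the next run has the same $\ell_0$ and the same $\bar u_1$, and now $\check f(\bar u_1)+\pi(\bar u_1)>U-\Delta/4$. That run either ends the phase at Step 5 or has length at least $2$. Hence there are at most $64tM^2/\Delta+2\le65tM^2/\Delta$ runs of length $1$. □

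**Theorem 3.4.** *For every $\epsilon_f\ge0$, Algorithm 3.1 stops with (2.3), and the squared lengths of all its runs sum to at most $1284\chi$. If the model is enlarged at most $N$ times, the method makes at most*

$$\min\{134\sqrt{N\chi},\ 1284\chi\}\ \text{ projections}\qquad\text{and}\qquad N+4\ln\chi\ \text{ oracle calls}.$$

*Proof.* The gaps of the phases lie in $(\delta,tM^2/2]$, and each is at most $3/4$ of the preceding one. So there are at most $4\ln\chi$ phases, and over them $\sum\Delta^{-1}\le4/\delta$ and $\sum\Delta^{-1/2}\le7.47/\sqrt\delta$. With Lemma 3.3, the first sum gives the bound $1284\chi$.

A null step raises the model at $\bar u_i$, so there are at most $N-1$ null steps in all. Each phase thus has at most $N$ runs. By the Cauchy–Schwarz inequality it has at most $(321NtM^2/\Delta)^{1/2}$ projections, and the second sum gives $134\sqrt{N\chi}$. Finally, every call after the first is a null step or ends a phase. □

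## 4. Models of low rank

Let $\Lambda$ be the span of the gradients of the functions in $\mathcal A$, and suppose that $\dim\Lambda\le D$ throughout. We may take $D=N$ in class (P) and $D=N(N+1)/2$ in class (S). In this section we assume $\epsilon_f\le tM^2/2$; for larger errors the origin already minimizes $f+\pi$ to within $\epsilon_f$.

The second method stores $u_0:=0$ and all projections $u_1,\dots,u_k$. An affine function $\ell$ can satisfy $q(\ell)>\gamma$ only if all its *slacks*

$$s_j(\ell):=\ell(u_j)+\pi(u_j)-\gamma,\qquad j=0,\dots,k,$$

are positive. We choose $\ell\in\mathcal A$ well inside this region. In the space $\mathbb R\times\Lambda$, let

$$a_j:=7\big(tM^2,\ MP_\Lambda u_j\big),\qquad y(\ell):=\frac17\Big(\frac{\ell(0)}{tM^2},\ \frac{\nabla\ell}M\Big).$$

Then $\ell(u_j)=\langle a_j,y(\ell)\rangle$ for $\ell\in\mathcal A$, and $0<|a_j|\le10tM^2$ by Lemma 2.1(i). With $E$ ranging over symmetric operators on $\mathbb R\times\Lambda$, the *centering problem* is the convex program

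$$\Phi:=\sup\{\ln\det E:\ \ell\in\mathcal A,\ \ 0\prec E\preceq I,\ \ |Ea_j|\le s_j(\ell),\ j=0,\dots,k\}.\tag{4.1}$$

**Algorithm 4.1.**

*Step 0 (initialization).* Choose an integer $B\ge1$. Call the oracle at $0$, choose $\bar f,\gamma$ by (2.2), and set $k:=0$.

*Step 1 (gap test).* Find convex weights $\mu_0,\dots,\mu_k$ that minimize $\check f(\sum_j\mu_ju_j)+\sum_j\mu_j\pi(u_j)$. If the minimum is at most $\gamma+\delta$, go to Step 4.

*Step 2 (centering).* Find a solution $(\ell,E)$ of (4.1) and multipliers $\mu_j\ge0$ of the constraints $|Ea_j|\le s_j(\ell)$. If $B$ projections have been made since the latest oracle call, go to Step 4.

*Step 3 (projection).* Set $u_{k+1}:=u(\ell)$. If $q(\ell)>\gamma$, set $(\bar f,\gamma):=(\ell,q(\ell))$. Replace $k$ by $k+1$ and return to Step 1.

*Step 4 (evaluation).* Call the oracle at $\hat u:=\sum_j\mu_ju_j/\sum_j\mu_j$, with $\hat u:=0$ if $\mu=0$. If (2.3) holds, stop; otherwise return to Step 1.

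Step 2 is well defined. Indeed, when it is reached, the minimax theorem provides $\ell\in\mathcal A$ with $s_j(\ell)>\delta$ for all $j$. With $E=I/(10\chi)$, this $\ell$ satisfies the constraints $|Ea_j|\le s_j(\ell)$ strictly. The upper level sets in (4.1) are compact, because $|\nabla\ell|\le M$ and $\gamma\le\ell(0)\le f(0)$ on them. Hence a solution and multipliers exist, and

$$\Phi\ge-(D+1)\ln(10\chi)\qquad\text{at Step 2}.\tag{4.2}$$

We begin with the volume reduction property of [TKE88], adapted to the restrictions $\ell\in\mathcal A$ and $E\preceq I$.

**Lemma 4.2.** *If Steps 2, 3, 1, 2 are executed consecutively, then $\Phi$ decreases by at least $1/12$.*

*Proof.* Let $(\ell_0,E_0)$ and $(\ell_1,E_1)$ be the old and new solutions. Both are feasible for the old problem, to whose data $s_j$ and $a_j$ refer below. Put

$$\ell:=(\ell_0+\ell_1)/2,\qquad h:=[y(\ell_1)-y(\ell_0)]/2.$$

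By (2.2) and $\epsilon_f\le tM^2/2$, both $\ell_0(0)$ and $\ell_1(0)$ lie in $[f(0)-tM^2,f(0)]$. Hence $|h|^2\le5/196<1/32$.

Let $a$ and $s$ be the data of the new constraint. Step 3 makes $s(\ell_0)\le0$, so

$$|E_1a|\le s(\ell_1)-s(\ell_0)=2\langle a,h\rangle\le2|E_1a|\,|E_1^{-1}h|.$$

Thus $|E_1^{-1}h|\ge1/2$.

Write $E_0^2=TT^T$ and $E_1^2=T\operatorname{diag}(\beta_i^2)T^T$ with $\beta_i>0$. Let $\beta:=\min_i\beta_i$ and $r:=\prod_i\beta_i=\det E_1/\det E_0$. The operators

$$X:=T\operatorname{diag}\big((1+\beta_i)^2/4\big)T^T,\qquad Y:=T\operatorname{diag}(\beta_i)T^T$$

satisfy, for every vector $x$,

$$\langle x,Xx\rangle^{1/2}\le\tfrac12(|E_0x|+|E_1x|),\qquad\langle x,Yx\rangle\le|E_0x|\,|E_1x|.\tag{4.3}$$

By the first inequality, $(\ell,X^{1/2})$ is feasible for the old problem, so $\prod_i(1+\beta_i)^2/4\le1$. Since each factor is at least $\beta_i$, we get

$$r\le4\beta/(1+\beta)^2.\tag{4.4}$$

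By the second inequality in (4.3), $Y\preceq I$ and

$$\langle a_j,(Y+hh^T)a_j\rangle\le s_j(\ell_0)s_j(\ell_1)+\tfrac14[s_j(\ell_1)-s_j(\ell_0)]^2=s_j(\ell)^2.$$

At most one eigenvalue of $Y+hh^T$ exceeds $1$, and it is at most $33/32$. Lower it to $1$ if necessary. The square root of the resulting operator is feasible together with $\ell$, so $\det(Y+hh^T)\le\frac{33}{32}\det E_0^2$. On the other hand, $\det Y=r\det E_0^2$ and $\langle h,Y^{-1}h\rangle\ge\beta|E_1^{-1}h|^2\ge\beta/4$. Therefore

$$r(1+\beta/4)\le33/32.\tag{4.5}$$

Use (4.4) if $\beta\le1/2$ and (4.5) otherwise. In both cases $r\le11/12<e^{-1/12}$. □

An enlargement of the model may increase $\Phi$. To control this, define $\Phi^*$ by (4.1) with the current $a_j$ and $s_j$, but with $\ell$ ranging over *all* affine minorants of $f$. The method cannot compute $\Phi^*$. The next lemma shows that an idle call bounds it.

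**Lemma 4.3.** (i) *We have $\Phi\le\Phi^*\le0$, and $\Phi^*$ never increases.*

(ii) *Suppose a call at Step 4 is idle and the method does not stop. Then Step 4 was reached from Step 2, and*

$$\Phi^*\le\Phi+(D+1)\ln(1+\epsilon_f/\delta).$$

*Proof.* (i) The inequalities follow from $\check f\le f$ and $E\preceq I$. Adding a point or raising $\gamma$ only tightens the constraints. It remains to consider the growth of $\Lambda$, which replaces each $a_j$ by some $(a_j,\xi_j)$. Let $(\ell,E)$ be feasible in the larger space, and let $X$ be the Schur complement of $E^2$ on the smaller one, so that

$$\langle x,Xx\rangle=\min_\xi|E(x,\xi)|^2.$$

Then $X\preceq I$ and $\langle a_j,Xa_j\rangle\le s_j(\ell)^2$, so $(\ell,X^{1/2})$ was feasible before. Moreover, $\det X\ge\det E^2$, since the eliminated diagonal block of $E^2$ has determinant at most $1$.

(ii) An idle call reached from Step 1 satisfies (2.3), by the convexity of $\pi$. So the call comes from Step 2. Let $(\ell_0,E_0)$ be the solution found there, and put $\nu:=\sum_j\mu_j$ and $\sigma:=\sum_j\mu_js_j(\ell_0)$. The Lagrangian

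$$\ln\det E+\sum_j\mu_j\big[s_j(\ell)-|Ea_j|\big]\tag{4.6}$$

attains its maximum $\Phi$ over $\ell\in\mathcal A$, $0\prec E\preceq I$ at $(\ell_0,E_0)$. Maximality in $\ell$ gives $\nu\ell_0(\hat u)=\nu\check f(\hat u)$. Since (2.3) fails,

$$\sigma\ge\nu[\check f(\hat u)+\pi(\hat u)-\gamma]\ge\nu\delta.$$

Now let $(\ell,E)$ be feasible in the definition of $\Phi^*$. The call is idle, so $\ell(\hat u)\le f(\hat u)\le\check f(\hat u)+\epsilon_f$. Hence

$$\sum_j\mu_j|Ea_j|\le\sum_j\mu_js_j(\ell)\le\sigma+\nu\epsilon_f\le\sigma(1+\epsilon_f/\delta).$$

Evaluating (4.6) at $\big(\ell_0,E/(1+\epsilon_f/\delta)\big)$ gives $\ln\det E-(D+1)\ln(1+\epsilon_f/\delta)\le\Phi$. □

**Theorem 4.4.** *Suppose that $\epsilon_f\le tM^2/2$, that the model is enlarged at most $N$ times, and that $\dim\Lambda\le D$. Let*

$$H:=12(D+1)\big[\ln(10\chi)+N\ln(1+\epsilon_f/\delta)\big].$$

*Then Algorithm 4.1 stops with (2.3) after at most $H+NB$ projections and at most $N+1+H/B$ oracle calls.*

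*Proof.* Consider any finite initial part of the computation. A *check* will mean an idle call at which the method does not stop. By Lemma 4.3(ii), exactly $B$ projections separate a check from the preceding call.

The model is constant on each of at most $N$ periods. Suppose a period contains $\kappa\ge1$ checks. By Lemmas 4.2 and 4.3, the value of $\Phi^*$ at the last of them is at most its value at the start of the period plus

$$-\kappa B/12+(D+1)\ln(1+\epsilon_f/\delta).$$

Sum over these periods, using the monotonicity of $\Phi^*$, the bound $\Phi^*\le0$, and (4.2). It follows that there are at most $H/B$ checks in all.

Apart from the checks and the initial call there are at most $N$ calls, since each of them enlarges the model or stops the method. No more than $B$ projections occur without a call, and every execution of Step 1 leads to a projection or a call. This proves termination and both bounds. □

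*Remark 4.5.* With $B=1$ the method makes at most one projection per call and uses neither $N$, $D$, nor $\epsilon_f$. With $B=\lceil H/N\rceil$ it makes at most $2N+1$ calls and $2H+N$ projections. Its auxiliary problems are harder than the proximal step of Algorithm 3.1, but they live in the space $\mathbb R\times\Lambda$, whose dimension is at most $D+1$.

## 5. Lower bounds

In this section a *method* is any deterministic procedure that is given $n,N,M,R,\epsilon,\epsilon_f$. It may project arbitrary points, called *queries*, onto $C$, and it may call the oracle at points of $C$. After finitely many such operations it must return an $\epsilon$-optimal point of $C$. By scaling, the number of projections needed depends on $M,R,\epsilon,\epsilon_f$ only through $\rho$ and $\epsilon_f/\epsilon$.

We build each instance while answering a prescribed number of queries. If the method makes fewer, we supply the rest as zeros. Some pieces are *disclosed* to the method for free. An oracle call is answered by a disclosed piece of largest value, and a repeated call gets its earlier answer. The set $C$ will always lie in the ball of radius $R$.

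*Each call, and the final output, must lie in the convex hull $C'$ of $0$ and the projections returned so far.* Indeed, suppose this holds for all earlier calls, and complete the construction to an instance $(f,C)$. The answers given so far are then valid for the instance $(f,C')$ as well, and on that instance the method must stay in $C'$.

### 5.1. General pieces

**Lemma 5.1.** *If $k\ge1$ is an integer and $\rho\ge6k\sqrt N$, then $\Pi_G>Nk$, even for $\epsilon_f=0$.*

*Proof.* Take $M=R=1$ and $n=4N(k+1)$. Call a unit vector or a subspace *fresh* if it is orthogonal to all queries received and to all vectors and subspaces chosen before it. There are $N$ stages of $k$ queries each.

At the start of a stage, choose fresh vectors $a_0,b_0$ and a fresh subspace $L$ of dimension $2k$. Disclose the $1$-Lipschitz convex piece

$$F(u):=\tfrac12\big(|P_Lu|-\langle a_0,u\rangle/\sqrt k\big).$$

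On receiving the $j$th query of the stage, choose a fresh $a_j$. Choose also a unit vector $b_j\in L$ orthogonal to $b_1,\dots,b_{j-1}$ and to the $j$ queries of this stage; these are at most $2k-1$ conditions. Put

$$c_j:=\tfrac12(a_{j-1}-b_{j-1}+a_j+b_j).$$

Answer by projecting onto the unit ball of the span of all vectors $c$ defined so far, in this and earlier stages. After the $k$th answer, choose fresh $a_{k+1},b_{k+1}$ and define $c_{k+1}$ by the same formula.

Let $f$ be the maximum of the $N$ pieces, and let $C$ be the unit ball of the span of all $N(k+1)$ vectors $c$. These vectors are orthonormal, and each query is orthogonal to those defined after its answer. So the answers are the projections onto $C$.

Let $u\in C$ have coefficients $x_1,\dots,x_{k+1}$ along the vectors $c_j$ of some stage. For that stage,

$$|P_Lu|^2=\tfrac14\sum_{j=1}^k(x_j-x_{j+1})^2,\qquad\langle a_0,u\rangle=x_1/2.$$

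If $x_{k+1}=0$, then $x_1=\sum_{j=1}^k(x_j-x_{j+1})$, and the Cauchy–Schwarz inequality gives $F(u)\ge0$. Thus the piece of a stage is nonnegative on the hull of $0$ and all answers up to the end of that stage, while the later pieces vanish there. Consequently the oracle is exact, and $f\ge0$ at the output.

At the point of $C$ whose coefficients all equal $[N(k+1)]^{-1/2}$, every piece has the value

$$-\frac1{4\sqrt{Nk(k+1)}}<-\frac1{6k\sqrt N}\le-\epsilon.$$

So the output is not $\epsilon$-optimal. □

### 5.2. From linear optimization to projection

Let $W$ be a Euclidean space and $J\ge1$. A *selection rule of length $J$* receives vectors $g_1,\dots,g_J\in W$ one at a time, answers $g_j$ by a point $w_j$, and finally adds a point $w_{J+1}$. All these points must lie in the unit ball and satisfy

$$\langle g_j,w_l-w_j\rangle\le0\qquad\text{for }1\le j<l\le J+1.\tag{5.1}$$

Put $w_0:=0$. We lift these points to a simplex on which each projection exposes at most one new vertex.

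**Lemma 5.2.** *Given a selection rule of length $J$, one can answer $J$ successive queries in $W\times\mathbb R^{2J+1}$, feeding one vector to the rule per query, and construct points $v_0=0,v_1,\dots,v_{J+1}$ with the following properties.*

(i) *The $W$-component of $v_j$ is $w_j$, and $|v_j|\le10J$.*

(ii) *The $j$th answer lies in $\operatorname{co}\{v_0,\dots,v_j\}$ and is the projection of the $j$th query onto $C:=\operatorname{co}\{v_0,\dots,v_{J+1}\}$.*

*Proof.* Let $\omega:=4\sqrt{J+1}$ and $L_1w:=(w,0)$. On receiving the query $\xi_j$, feed $g_j:=L_j^T\xi_j$ to the rule and obtain $w_j$. Choose a unit vector $e_j\in\{0\}\times\mathbb R^{2J+1}$ orthogonal to all queries received and to $e_1,\dots,e_{j-1}$. Set

$$d_j:=L_j(w_j-w_{j-1}),\qquad z_j:=d_j+\omega e_j,\qquad v_j:=v_{j-1}+z_j,$$

$$L_{j+1}w:=L_jw-\omega^{-1}\langle d_j,L_jw\rangle e_j.$$

Answer with the projection $u_j$ of $\xi_j$ onto $\operatorname{co}\{v_0,\dots,v_j\}$. Define $v_{J+1}$ from $w_{J+1}$ by the same formulas, without a query.

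(i) By induction, $L_jw-(w,0)\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. This gives the $W$-components, and also

$$\|L_{j+1}\|^2\le\|L_j\|^2(1+|d_j|^2/\omega^2).$$

If $\|L_i\|^2\le2$ for all $i\le j$, then $|d_i|^2\le8$ for these $i$, and so $\|L_{j+1}\|^2\le(1+1/(2J+2))^j<2$. Hence $|z_j|^2\le8+\omega^2$ for all $j$.

The definitions give $\langle z_j,L_{j+1}w\rangle=0$ for every $w$. For $l>j$, the vector $z_l$ differs from $L_{j+1}(w_l-w_{l-1})$ by a combination of $e_{j+1},\dots,e_l$, which are orthogonal to $z_j$. Thus the increments $z_j$ are mutually orthogonal, and $|v_j|^2\le(J+1)(8+\omega^2)\le100J^2$.

(ii) For $l>j$, the vector $z_l$ differs from $L_j(w_l-w_{l-1})$ by a combination of $e_j,\dots,e_l$, which are orthogonal to $\xi_j$. Summing and using (5.1), we get

$$\langle\xi_j,v_l-v_j\rangle=\langle g_j,w_l-w_j\rangle\le0.$$

Also $\langle u_j,v_l-v_j\rangle=0$, since $u_j\in\operatorname{span}\{z_1,\dots,z_j\}$. Therefore

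$$\langle\xi_j-u_j,v_l-u_j\rangle=\langle\xi_j-u_j,v_j-u_j\rangle+\langle\xi_j,v_l-v_j\rangle\le0.$$

For $l\le j$ the left side is nonpositive by the definition of $u_j$. Hence $u_j=P_C(\xi_j)$. □

Below, $f$ depends only on the $W$-component. After $j$ queries, the $W$-components of all calls and of the output then lie in $\operatorname{co}\{w_0,\dots,w_j\}$.

### 5.3. Polyhedral and spectral functions

Let $N\ge3$ and $r:=\lceil N/2\rceil$. Let $d$ be the largest even integer not exceeding $r$ in class (P), and not exceeding $r(r+1)/2$ in class (S). With $D=N$ and $D=N(N+1)/2$, respectively, we have $D/6\le d\le D$. Write $\Pi$ for $\Pi_P$ or $\Pi_S$, and $\mathbf 1$ for the vector of ones. The next lemma lets us treat both classes together.

**Lemma 5.3.** *There is an $N$-Lipschitz function $\varphi$ on $\mathbb R^d$ such that $\varphi(x)\ge\max_ix_i$ for all $x$ and $\varphi(\tau\mathbf 1)=\tau$ for all $\tau$. In class* (P) *it is a maximum of at most $r$ linear functions. In class* (S) *it is the largest eigenvalue of a linear matrix function of order $r$.*

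*Proof.* In class (P), take $\varphi(x)=\max_ix_i$. In class (S), let $V$ be a linear isometry from $\mathbf 1^\perp$ into the symmetric matrices of order $r$ and trace zero, with the Frobenius norm. For $x=\tau\mathbf 1+x'$ with $x'\perp\mathbf 1$, put $\varphi(x):=\lambda_{\max}(\tau I+rVx')$. Its Lipschitz constant is at most $r+1\le N$. If $X$ has trace zero and largest eigenvalue $\lambda$, then $|X|\le|\lambda I-X|\le\operatorname{tr}(\lambda I-X)=r\lambda$. Hence $\varphi(x)\ge\tau+|x'|\ge\max_ix_i$. □

The logarithmic term is needed even when the objective is known in advance.

**Lemma 5.4.** *If $k\ge1$ is an integer and $\rho\ge8N^514^k$, then $\Pi>dk/2$, even for $\epsilon_f=0$.*

*Proof.* Disclose $f=\varphi$ at once, and split $W=\mathbb R^d$ into $d/2$ coordinate planes. Identify a point $(x_1,x_2)$ of a plane with the affine function $\theta\mapsto(1-\theta)x_1+\theta x_2$. For an interval $I\subset[0,1]$, let $T(I)$ consist of the functions whose values $\alpha,\beta$ at the ends of $I$ satisfy

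$$\alpha\le1,\qquad\beta\le1,\qquad\alpha+\beta\ge-1.$$

This is a triangle whose vertices have end values $(1,1)$, $(1,-2)$, $(-2,1)$. Each vertex is nonnegative on the left or the right third $I'$ of $I$. Moreover, $\frac17T(I')\subset T(I)$. Indeed, for the left third, the vertices of $T(I')$ have the values $(1,1)$, $(1,-8)$, $(-2,7)$ at the ends of $I$; the right third is symmetric.

Each plane carries an interval $I$, a depth $i\le k$, and the triangle $\frac137^{-i}T(I)$. Initially $I=[0,1]$ and $i=0$, so the triangles lie in the unit ball. The rule has length $J:=dk/2$. It answers $g_j$ by a vertex maximizing $\langle g_j,\cdot\rangle$ over the union of the current triangles. If the plane of that vertex has depth less than $k$, its depth is increased by $1$, and its interval is replaced by an outer third on which the vertex is nonnegative.

The triangles only shrink, and each contains the constant function $-7^{-k}/6$. Let $w_{J+1}:=-7^{-k}\mathbf 1/(3d)$ be the average of these constant functions over the planes. Then (5.1) holds.

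Some plane supplies at most $k$ answers. The components of $w_0,\dots,w_J$ in that plane are all nonnegative on its final interval. So every point of $\operatorname{co}\{w_0,\dots,w_J\}$ has a nonnegative coordinate, and $\varphi\ge0$ on this hull. By contrast, $\varphi(w_{J+1})=-7^{-k}/(3d)$.

Apply Lemma 5.2 with $M=N$ and $R=5dk$. Since $d\le N^2$ and $k\le2^{k-1}$, we have $\rho>15Nd^2k7^k$. This means $\epsilon<7^{-k}/(3d)$, so the output is not $\epsilon$-optimal. □

For the error term, we hide each new piece until a number of projections proportional to $d\epsilon_f/\epsilon$ has been spent on the preceding one.

**Lemma 5.5.** *Suppose $\epsilon_f\le\epsilon/2$ and $\rho\ge2N^6$. If $k$ is an integer with $1\le k\le d\epsilon_f/(6\epsilon)$, then $\Pi>\lfloor N/2\rfloor k$.*

*Proof.* Let $m:=\lfloor N/2\rfloor$, $J:=mk$, and $\eta:=N^{-2}$. Scale so that $M=N$ and $\epsilon=\eta/3$. Then

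$$2\eta k/d\le\epsilon_f\le\eta/6,\qquad R\ge2N^3/3\ge10J,\tag{5.2}$$

the last inequality because $k\le N^2/12$.

Let $W:=\mathbb R^d\times\mathbb R^{m(k+1)}$, with points $(x,y)$. The rule has $m$ stages of $k$ answers each. At the start of stage $s$, choose a unit vector $b_s\in\mathbb R^{m(k+1)}$ orthogonal to $b_1,\dots,b_{s-1}$ and to the $y$-parts of all vectors fed so far. The objective is

$$f(x,y):=\max\{\varphi(x),\ \eta-\langle b_1,y\rangle,\ \dots,\ \eta-\langle b_m,y\rangle\}.$$

Disclose $\varphi$ at once, and the piece containing $b_s$ at the start of stage $s$. Since $r+m=N$, this function belongs to the class. In class (S) its matrix is block diagonal, and the oracle returns a leading eigenvector of the disclosed blocks, so that the compressions reveal nothing about the other blocks.

In stage $s$, answer $g_j$ by

$$w_j:=\eta\,(d\,\mathbf e_i-\mathbf 1,\ b_1+\dots+b_s),$$

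where $\mathbf e_i$ is the coordinate vector of a largest entry in the $x$-part of $g_j$. Finally, put $w_{J+1}:=\eta(0,b_1+\dots+b_m)$. These points have norm at most $\eta(d+m)\le1$. Condition (5.1) holds because $0$ is the average of the vectors $d\,\mathbf e_i-\mathbf 1$, and because the later vectors $b_{s'}$ are orthogonal to the $y$-part of $g_j$. We have $f(w_{J+1})=0$.

Consider a convex combination $(x,y)$ of $w_0$ and the answers from stages $1,\dots,s$. Let $\alpha$ be the total weight of stage $s$. The piece containing $b_s$ has the value $\eta(1-\alpha)$, and all later pieces have the value $\eta$. If $\alpha\le2k/d$, the former value is at least $\eta-\epsilon_f$ by (5.2). If $\alpha>2k/d$, then some answer of stage $s$ has weight above $2/d$, and

$$\varphi(x)\ge\max_ix_i\ge\eta(2-1)=\eta.$$

In both cases the maximum of the disclosed pieces is at least $\eta-\epsilon_f$.

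Now apply Lemma 5.2. The last conclusion shows that the oracle satisfies (1.2), and that $f\ge\eta-\epsilon_f>\epsilon$ at the output, whereas $f_*\le0$. □

### 5.4. The optimal numbers of projections

The upper and lower bounds combine as follows.

**Theorem 5.6.** *Let $0\le\epsilon_f\le\epsilon/2$ and $\rho=MR/\epsilon$. Consider deterministic methods that know $C$ only through projections and call the oracle only on $C$, with the worst case taken over all dimensions.*

(i) *If $\rho\ge6$, then $\Pi_G\asymp\min\{\sqrt N\rho,\rho^2\}$.*

(ii) *If $N\ge3$ and $\rho\ge(2N)^{10}$, then*

$$\Pi_P\asymp N\ln\rho+N^2\epsilon_f/\epsilon\qquad\text{and}\qquad\Pi_S\asymp N^2\ln\rho+N^3\epsilon_f/\epsilon.$$

*Proof.* Choose $t,\delta$ by (2.4). The upper bound in (i) is Theorem 3.4. Those in (ii) follow from Theorem 4.4 with either choice of $B$ in Remark 4.5, since $\ln(1+\epsilon_f/\delta)\le4\epsilon_f/\epsilon$.

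For the lower bound in (i), apply Lemma 5.1 with $N':=\min\{N,\lfloor\rho^2/36\rfloor\}$ pieces and $k:=\lfloor\rho/(6\sqrt{N'})\rfloor\ge1$. It gives

$$\Pi_G>\sqrt{N'}\rho/12\ge\min\{\sqrt N\rho,\rho^2\}/102.$$

In (ii) we have $\sqrt\rho\ge32N^5$, so Lemma 5.4 applies with $k=\lfloor\log_{14}\sqrt\rho\rfloor$. It bounds $\Pi$ below by a constant multiple of $D\ln\rho$. If $d\epsilon_f/\epsilon<6$, then $ND\epsilon_f/\epsilon\le36N$, and this term is absorbed by $D\ln\rho$. Otherwise Lemma 5.5 with $k=\lfloor d\epsilon_f/(6\epsilon)\rfloor$ bounds $\Pi$ below by a constant multiple of $ND\epsilon_f/\epsilon$. □

*Remark 5.7.* (i) The lower bounds apply to [Kiw06, Alg. 2.1] with any deterministic stepsize rule, with or without the loop of [Kiw06, sect. 4.1], provided its models are built from the oracle's answers. With exact evaluations and no loop, that method makes one projection per call. On class (G) it then needs at least a constant multiple of $\min\{\sqrt N\rho,\rho^2\}$ oracle calls in the worst case, against $N+1$ for the unsplit method.

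(ii) The factor $\sqrt N$ and the error terms are caused by confining the oracle to $C$. Without that restriction, one could first call it on a fine net of a large ball, and then minimize the resulting model as an exactly known objective. Theorems 3.4 and 4.4, with one enlargement and no errors, would give $O(\rho)$ and $O(D\ln\rho)$ projections. For $N=1$, Lemma 5.1 discloses $f$ at the outset, so no deterministic method with a feasible output improves on the order $\rho$ of [TJNO20].

(iii) We have not determined the complexity of randomized methods, nor that of classes (P) and (S) for small $\rho$. Nor do we know the optimal dependence on $\epsilon_f/\delta$ in Theorem 4.4 when this ratio is large. The lower bounds do not cover methods that exploit an explicit description of $C$.

## 6. Lagrangian relaxation

Let $Z$ be a nonempty compact convex set in a Euclidean space, let $\psi_0:Z\to\mathbb R$ be concave and upper semicontinuous, and let $\psi:Z\to\mathbb R^n$ be affine. The dual of

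$$\max\ \psi_0(z)\quad\text{s.t.}\quad\psi(z)\ge0,\ z\in Z\tag{6.1}$$

has the form (1.1) with $C=\mathbb R^n_+$ and $f=\max_{z\in Z}L(z,\cdot)$, where $L(z,u):=\psi_0(z)+\langle u,\psi(z)\rangle$. As in [Kiw06, sect. 5.5], suppose each model is $\max_{z\in\check Z}L(z,\cdot)$ for a closed convex set $\check Z\subset Z$. Write $\psi(z)_-$ for the negative part of $\psi(z)$.

**Corollary 6.1.** *Suppose the dual has a solution of norm at most $R$, and that $\rho\ge1$ and $\epsilon_f\le\epsilon/2$. Run Algorithm 3.1 or 4.1 with the parameters (2.4). At termination, $\psi_0$ has a maximizer $\hat z$ on $\{z\in\check Z:\psi(z)=\nabla\bar f\}$, and*

$$\psi_0(\hat z)\ge f_*-\frac{3\epsilon}4,\qquad|\psi(\hat z)_-|\le\frac{3\epsilon}{2R}.$$

*Proof.* Since $\bar f\le\check f$, the minimax theorem gives $\max_{z\in\check Z}\inf_{u\in\mathbb R^n}[L(z,u)-\bar f(u)]\ge0$. The infimum equals $\psi_0(z)-\bar f(0)$ if $\psi(z)=\nabla\bar f$, and $-\infty$ otherwise. So $\hat z$ exists and $L(\hat z,\cdot)\ge\bar f$. By (2.3),

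$$\psi_0(\hat z)-\tfrac t2|\psi(\hat z)_-|^2=q(L(\hat z,\cdot))\ge\gamma\ge f_*-\epsilon_f-\delta\ge f_*-3\epsilon/4.$$

This proves the first bound. Evaluating $L(\hat z,\cdot)\le f$ at the dual solution gives $\psi_0(\hat z)\le f_*+R|\psi(\hat z)_-|$. Hence $x:=R|\psi(\hat z)_-|/\epsilon$ satisfies $x^2\le x+3/4$, and so $x\le3/2$. □

By weak duality, $f_*$ is at least the optimal value of (6.1). Thus $\hat z$ is nearly optimal and nearly feasible, and it costs no further projections or oracle calls.

*Remark 6.2.* For a semidefinite program with fixed trace $a$, the sets $\check Z=\{aQvQ^T:v\succeq0,\ \operatorname{tr}v=1\}$ give the models of class (S). In Theorems 3.4 and 4.4 one may then take $N$ to be the final number of columns of $Q$, and $D=\min\{n,N(N+1)/2\}$. The bounds therefore depend on the subspace actually generated, which may be much smaller than the order of the matrices.
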